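\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\CPI}{\textsf{BPMN+CPI}}
\newcommand{\EI}{\mathbb{EI}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\task}{\mathsf{task}}
\newcommand{\add}{\mathsf{add}}
\newcommand{\wait}{\mathsf{wait}}
\newcommand{\Screen}{\mathsf{Screen}}
\newcommand{\Round}{\mathsf{Round}}
\newcommand{\Final}{\mathsf{Final}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\rej}{\mathit{rej}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\var}{\mathit{var}}
\newcommand{\ch}{\mathbin{\square}}
\newcommand{\unit}{\mathbf{e}}

\title{Synthesis of Impact Guards for Acyclic \CPI\ Processes\\ Is NEXPTIME-Complete}
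\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \CPI\ process combines choices, probabilistic splits and $k$-dimensional impacts, and a strategy wins if it keeps the expected impact below a given bound. Chini, Sala, Simonetti and Zare placed the existence of a winning strategy in PSPACE. They proposed to write strategies into the diagram, as conditions on the impacts observed at the choice gateways. We study such \emph{guards}, understood as arbitrary predicates of the accumulated impact vector alone, for acyclic processes with numbers in binary. Deciding whether winning guards exist is NEXPTIME-complete, already with two impacts, two choice gateways, fair coins and no parallelism. When parallel gateways are allowed, we also determine how far the bound has to be relaxed. For every fixed $k\ge2$, the problem is polynomial if the bound may be exceeded by a factor $k$, and NEXPTIME-complete for every smaller constant factor. Below factor $k$, guards may also need exponentially many inequalities.
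\end{abstract}

\section{Introduction}\label{sec:intro}

BPMN diagrams are used both to document a business process and to run it. The rule for taking a decision is normally written on the gateway where the decision is taken, as a condition on the data of the running instance. A controller that can be expressed in this way can be read by the process owner and executed by an ordinary workflow engine.

Chini, Sala, Simonetti and Zare~\cite{CSSZ} extended structured BPMN with choices, probabilities and impacts (\CPI). Each task has a duration and a vector of $k$ non-negative impacts, such as money, energy or working hours. They ask for a deterministic strategy whose expected impact is below a bound $\EI$ in every component. For acyclic processes, they place this problem between NP and PSPACE and give a synthesis procedure that runs in NEXPTIME. Their strategies read the whole history of the instance. In their conclusion, they propose to move the strategy into the choice gateways, in the form of inequalities on the impact components observed there.

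In this paper we determine how far that proposal can be carried. The proposal is informal, and we formalize it as follows. A \emph{guard} is any predicate of the impact vector accumulated so far, and a \emph{guarded strategy} has one guard for each choice gateway. A guard sees neither the clock nor the rest of the history. We prove three results, all for acyclic processes and, unless stated otherwise, with numbers in binary.

\begin{enumerate}
\item \emph{Exact synthesis} (Theorem~\ref{thm:exact}). The existence of a winning guarded strategy is NEXPTIME-complete. Hardness holds with $k=2$, two choice gateways, fair coins and no parallel gateway. With one impact the problem is polynomial, and with one choice gateway it is in PSPACE.

\item \emph{Approximate synthesis} (Theorems~\ref{thm:gap} and~\ref{thm:unary}). Constant guards meet the bound $k\cdot\EI$ whenever some strategy meets $\EI$, and they are found in polynomial time. With parallel gateways, for every fixed $k\ge2$ and every constant $1\le\alpha<k$, it is NEXPTIME-hard to tell whether guards can meet $\EI$ or cannot even meet $\alpha\cdot\EI$. This holds on instances for which a winning unrestricted strategy is known. If $k$ is part of the input, hardness holds for every constant $\alpha\ge1$ with all numbers in unary.

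\item \emph{Size of guards} (Theorem~\ref{thm:size}). For fixed $k\ge2$ and $\alpha<k$, there are processes of size polynomial in $n$, with parallel gateways, that have winning guards but need more than $2^{n-2}$ linear inequalities to meet even $\alpha\cdot\EI$.
\end{enumerate}

Hence the PSPACE bound of~\cite{CSSZ} does not extend to guards unless PSPACE $=$ NEXPTIME. Since P $\ne$ NEXPTIME, the factor $k$ is optimal for polynomial-time algorithms without any complexity assumption.

The main obstacle is that \CPI\ has no direct way to reward a decision for being correct. Tasks test no data, and their impacts do not depend on the state. The expected impact depends only on the probability with which each task is executed, so a guard can fail only by being unable to take its branches with the right frequencies. Both of our reductions turn a solution of a hard problem into a source of randomness for the last decision of the process.

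The rest of the paper proceeds as follows. Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:model} introduces guards by an example and then states the problems. Section~\ref{sec:complexity} treats exact synthesis, and Section~\ref{sec:approx} treats approximation and size. Section~\ref{sec:conclusion} lists what remains open.

\section{Related work}\label{sec:related}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\textbf{Work} & \textbf{Model} & \textbf{A decision sees} & \textbf{Complexity}\\ \hline
\cite{CSSZ} & acyclic \CPI & the history & NP-hard, in PSPACE\\
\cite{DKQR} & explicit multi-objective MDP & the state & NP-complete\\
\cite{HK} & acyclic MDP with a budget & state and cost & PSPACE-complete\\
\cite{MGLA} & POMDP given by circuits & the observation & NEXPTIME-complete\\ \hline
This paper & acyclic \CPI, $k\ge2$ & the accumulated impact & NEXPTIME-complete\\ \hline
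\end{tabular}
\caption{Existence of a suitable deterministic strategy in related settings.}
\label{tab:comparison}
\end{table}

The closest work is~\cite{CSSZ}. The reduction from Partition indicated there uses no probabilistic split, so it gives NP-hardness for guards as well. We know of no stronger earlier lower bound for guards. Table~\ref{tab:comparison} compares the neighbouring settings.

For explicitly given Markov decision processes (MDPs), Delgrange et al.~\cite{DKQR} show that meeting several objectives with a pure stationary strategy is NP-complete, already for two objectives. Guards in a process without parallelism are pure stationary strategies in the exponentially larger MDP that records the accumulated impact. This explains the NEXPTIME upper bound. It gives no lower bound, because that MDP has a very special form. Indeed, Haase and Kiefer~\cite{HK} show that deciding whether an acyclic MDP can stay within a budget with a given probability, a problem on the same kind of product, is PSPACE-complete. Policies that read the accumulated cost are also used by McMahan and Zhu~\cite{MZ}, for constraints that must hold at all times.

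Restricted observation is a known source of NEXPTIME-hardness. Examples are stationary policies in succinct partially observable MDPs (POMDPs)~\cite{MGLA} and decentralized MDPs~\cite{BGIZ}, where approximation is hard too~\cite{RGR}. We borrow from this literature the view of separate decisions as provers who cannot communicate. Those reductions, however, check the provers through transitions and rewards that depend on the hidden state, and they work with one objective. Neither device is available in \CPI, where the problem with one objective is polynomial.

Our lower bounds start from two published results: the NEXPTIME-completeness of Succinct 3SAT~\cite{PY,Pap}, and the probabilistically checkable proofs with projection queries of Ben-Sasson and Viola~\cite{BV}, which refine the theorem of Babai, Fortnow and Lund~\cite{BFL}. Several smaller ingredients are classical too. These are the factor-$k$ guarantee of weighted sums~\cite{BRTV}, the simulation of dyadic distributions by fair coins~\cite{KY}, the encoding of a circuit by one subset-sum equation, and the fact that the even and odd parts of a binomial distribution have the same low moments. Lemma~\ref{lem:delay} uses the relation between a distribution and the second differences of an expected maximum, which is familiar from option pricing~\cite{BL}.

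\section{\CPI\ with Impact Guards}\label{sec:model}

Section~\ref{subsec:example} shows on a small process how guards differ from general strategies. Section~\ref{subsec:problem} gives the definitions, and Section~\ref{subsec:conventions} fixes two conventions for the constructions.

\subsection{Motivating Example}\label{subsec:example}

Consider a workshop with two impacts, money and working hours, and two parallel branches. In the first branch a delivery takes $100$ time units and costs $(1,0)$. It is paid in advance with probability $1/2$, and on arrival otherwise. In the second branch a piece dries for $\tau$ time units. It is then painted either by machine, with impact $(100,0)$, or by hand, with impact $(0,100)$. The bound is $\EI=(51,50)$, so each painting method must be used half of the time.

A strategy that reads the history wins by choosing the machine exactly when the delivery is of the prepaid kind. If $\tau=50$, the guard ``money $\ge1$'' does the same. If $\tau=200$, however, the guard sees $(1,0)$ in every instance. It always makes the same decision, and the expected impact is $(101,0)$ or $(1,100)$.

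Thus a random event can be visible in the accumulated impact for a limited time, and a gateway that arrives too late loses a factor of almost $2$. In Section~\ref{sec:approx}, arriving on time will require the solution of a NEXPTIME-hard problem.

\subsection{Problem Formulation}\label{subsec:problem}

We write the structured acyclic diagrams of~\cite{CSSZ} as terms.

\begin{definition}
A \emph{process}, or \emph{region}, with $k$ impacts is generated by
\[
R ::= \task(a,\tau)\ \mid\ R\,;R\ \mid\ R\parallel R\ \mid\ R\oplus_p R\ \mid\ R\ch R .
\]
Here $a\in\bbN^k$ is an impact, $\tau$ is a positive integer duration, and $p\in(0,1)$ is rational. An occurrence of $\oplus_p$ is a \emph{nature} gateway, and an occurrence of $\ch$ is a \emph{choice} gateway. A process is \emph{sequential} if it contains no $\parallel$, and \emph{fair} if every $p$ equals $1/2$.
\end{definition}

The region $R\,;R'$ starts $R'$ when $R$ ends. The region $R\parallel R'$ starts both parts and ends when both have ended. A nature gateway starts its left branch with probability $p$ and its right branch otherwise, independently of everything before. At a choice gateway the controller selects branch $0$ (left) or branch $1$ (right). The impact of a task is booked at a fixed point between its start and its end; our results do not depend on which. The \emph{accumulated impact} is the sum of the impacts booked so far in all branches. It is the quantity $I(c)$ that~\cite{CSSZ} associates with a computation $c$.

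\begin{definition}
A \emph{strategy} selects a branch at each choice gateway as a function of the history. It \emph{meets} a vector, or is \emph{winning} for it, if the expected total impact is at most that vector in every component. A \emph{guard} is a function $\bbN^k\to\{0,1\}$. A strategy is \emph{guarded} if each choice gateway has a guard that, applied to the accumulated impact, gives the selected branch.
\end{definition}

Only finitely many impact vectors can be accumulated. Every guard can therefore be written as a finite union of products of intervals, which is the form suggested in~\cite{CSSZ}.

\begin{problem}\label{prob:exact}
Given a process and a bound $\EI\in\bbN^k$, decide whether some guarded strategy meets $\EI$.
\end{problem}

\begin{problem}[with factor $\alpha\ge1$]\label{prob:gap}
Given a process and a bound $\EI\in\bbN^k$, answer yes if some guarded strategy meets $\EI$, and no if no guarded strategy meets $\alpha\cdot\EI$. In the remaining case either answer is allowed.
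\end{problem}

All reductions are polynomial-time many-one reductions. We write $\unit_i$ for the $i$-th unit vector, and $[P]$ for $1$ if $P$ holds and $0$ otherwise. Bit strings are identified with the integers that they represent.

\subsection{Dealing with Latencies and Biased Coins}\label{subsec:conventions}

In the Petri net semantics of~\cite{CSSZ}, firing a transition takes a time step. We therefore allow each task, split and join to add a latency of at most some constant $\lambda\ge0$. Our constructions use the tasks
\[
\add(x)=\task(x\,\unit_1,1),\qquad \wait(x)=\task(0,xL),
\]
and all their other tasks have duration $1$. Here $L=(\lambda+1)\kappa+1$, where $\kappa$ is the number of tasks, splits and joins in the finished process.

The \emph{nominal time} of an event is the time at which it would occur if $\wait(x)$ took $x$ units and everything else took none. The actual time is the maximum total of durations and latencies along a chain of elements leading to the event. On any chain, the contributions other than the durations of the waits sum to less than $L$. An event with nominal time $\nu$ thus occurs in $[L\nu,L\nu+L)$. In particular, \emph{events with different nominal times occur in their nominal order}.

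We shall let nature draw one of several regions with dyadic probabilities. Fair gateways suffice for this~\cite{KY}. Write each probability as a sum of distinct powers of $1/2$. Together these powers sum to $1$, so they are the probabilities of the leaves of a binary tree of fair gateways. Put a copy of the appropriate region at each leaf. With $b$-bit probabilities, each region is copied at most $b$ times. We do this only for regions without choice gateways, so no guard is ever duplicated.

\section{Computational Complexity}\label{sec:complexity}

We start with the upper bounds for Problem~\ref{prob:exact}. Every accumulated impact is a sum over a set of tasks, so there are at most exponentially many. We can guess the value of every guard on each of them. An execution is then determined by a vector of outcomes for the nature gateways, and it can be simulated in polynomial time. Summing over these vectors gives the expected impact. Hence Problem~\ref{prob:exact} is in NEXPTIME.

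If there is only one choice gateway, what it sees does not depend on its guard. We run through the possible impact vectors one at a time, guess the decision for each, and add the contribution of the executions in which the gateway sees that vector. Finally we add the executions that do not reach the gateway. This takes nondeterministic polynomial space, so this case is in PSPACE by Savitch's theorem.

We now show that a second gateway is enough for hardness. The following lemma lets one numerical condition constrain every member of an exponentially large set.

\begin{lemma}\label{lem:moments}
Let $\Gamma\ge16$ and $s=\Gamma^{-6}$. Let $T$ be a set with at most $\Gamma$ elements, let $e:T\to\mathbb Z$ satisfy $|e|\le\Gamma$, and let $M$ be an integer. If
\[
\Big|\sum_{x\in T}\exp(s\,e(x))-M\Big|\le s^3,
\]
then $|T|=M$ and $e$ vanishes on $T$.
\end{lemma}

\begin{proof}
Consider the integers $M_0=|T|-M$, $M_1=\sum_x e(x)$ and $M_2=\sum_x e(x)^2$. They satisfy $|M_1|\le\Gamma^2$ and $0\le M_2\le\Gamma^3$. Since $|\exp(y)-1-y-y^2/2|\le|y|^3$ for $|y|\le1$, we have
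\[
|M_0+sM_1+s^2M_2/2|\le(\Gamma^4+1)s^3<s^2/2 .
\]
Thus $|M_0|\le s\Gamma^2+s^2(\Gamma^3+1)/2<1$, so $M_0=0$. Dividing by $s$ now gives $|M_1|\le s(\Gamma^3+1)/2<1$, so $M_1=0$. What remains is $M_2<1$.
\end{proof}

We reduce from the following NEXPTIME-complete problem~\cite{PY}, \cite[Chapter~20]{Pap}.

\begin{problem}[Succinct 3SAT]
A circuit maps each clause index $C\in\{0,1\}^m$ to three literals over variables indexed by $\{0,1\}^m$. Decide whether the resulting formula is satisfiable.
\end{problem}

\paragraph{Encoding the formula.}
Let $\var(C,i)$ be the variable of the $i$-th literal of $C$. A \emph{claim} is a triple $(C,a,i)$, where $i\in\{1,2,3\}$ and $a\in\{0,1\}^3$ gives values to the three variable occurrences of $C$ that make some literal true. Build a circuit of NAND gates with input $(C,a,i)$ and three outputs: a bit $\mathit{ok}$ that tells whether the input is a claim, an $m$-bit number $U$, and a bit $\beta$. On claims, $U=\var(C,i)$ and $\beta=a_i$.

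Let $v$ be a vector with one bit for each wire, including the inputs, and one extra bit $\sigma_g$ for each gate $g=1,2,\dots$. If gate $g$ has input wires $x_g,y_g$ and output wire $z_g$, put
\[
A(v)=(\mathit{ok}-1)+\sum_g4^g\,(x_g+y_g+2z_g-\sigma_g-2).
\]
Each bracket has absolute value at most $3$, so $A(v)=0$ only if all brackets vanish. The bracket of $g$ vanishes for some $\sigma_g\in\{0,1\}$ exactly when $z_g=\mathrm{NAND}(x_g,y_g)$, and then $\sigma_g$ is unique. Hence the zeros of $A$ are in bijection with the claims.

Let $U(v)$ and $\beta(v)$ be the values on the output wires. Let $O(v)$ be the number on the input wires $(C,a)$, so that $0\le O(v)<K:=2^{m+3}$. All of these are affine functions of $v$. An \emph{outcome} is a triple $x=(u,j,v)$ with $u\in\{0,1\}^m$ and $j\in\{0,1,2\}$. Put
\[
E(x)=2^mA(v)+u-U(v),\qquad e(x)=3E(x)+j-\beta(v).
\]
Then $E(x)=0$ if and only if $v$ encodes a claim $(C,a,i)$ and $u=\var(C,i)$. Moreover, $e(x)=0$ if and only if this holds and $j=a_i$.

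For an assignment $f:\{0,1\}^m\to\{0,1\}$, define the \emph{view}
\[
V_f(x)=2K\,E(x)+K\,[j\ne f(u)]+O(v).
\]
Two outcomes have the same view exactly when they agree on $E$, on $[j\ne f(u)]$ and on $O$. An \emph{$f$-class} is a non-empty set consisting of all outcomes with some given view. It is \emph{clean} if $e$ vanishes on it.

\begin{lemma}\label{lem:clean}
Every clean $f$-class has three elements. The number of clean $f$-classes is the number of clause indices $C$ whose clause is satisfied by $f$.
\end{lemma}

\begin{proof}
A class with $E\ne0$ is not clean. A class with $j\ne f(u)$ contains two outcomes that differ only in $j$, so it is not clean either. Every other class is determined by a pair $(C,a)$ in which $a$ satisfies $C$. It has one outcome for each claim $(C,a,i)$, $i=1,2,3$, namely the one with $u=\var(C,i)$ and $j=f(u)$. It is clean exactly when $a_i=f(\var(C,i))$ for all $i$. For a given $C$ this determines $a$, and that $a$ satisfies $C$ if and only if $f$ does.
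\end{proof}

\paragraph{The probabilities.}
Let $\Gamma\ge16$ be a power of two, of polynomial length, that bounds both $|e|$ and the number of outcomes. Put
\[
s=\Gamma^{-6},\qquad \varepsilon=\frac{s^3}{16\Gamma},\qquad M=3\cdot2^m,\qquad Z=\sum_x\exp(s\,e(x)).
\]
Every claim gives an outcome with $e=0$, so $M\le Z\le2\Gamma$. The \emph{ideal distribution} gives $x$ the probability $\exp(s\,e(x))/Z$. Since $e$ is affine, it is a product distribution. A bit with coefficient $c$ in $e$ equals $1$ with probability $\exp(sc)/(1+\exp(sc))$, and the probability of $j$ is proportional to $\exp(sj)$. The number $Z$ factors in the same way.

All these exponents lie in $[-1,1]$. In polynomial time we can therefore compute dyadic distributions for $j$ and for the bits, whose product is within total variation distance $\varepsilon$ of the ideal distribution. We can also compute a dyadic $p\in[0,1]$ with $|p-M/Z|\le\varepsilon$.

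\paragraph{The process.}
We take $k=2$. To \emph{toss} a bit whose coefficient in $2KE+O$ is $c$, nature draws the bit from its dyadic distribution. It then executes $\add(\max(c,0))$ if the bit is $1$, and $\add(\max(-c,0))$ if it is $0$. The process is the following sequence.
\begin{enumerate}
\item Toss the bits of $u$.
\item A choice gateway $g_1$. In branch $b$, nature draws $j$ and executes $\add(K\,[j\ne b])$.
\item Toss the bits of $v$.
\item A choice gateway $g_2$ between $\task(F\unit_1,1)$ and $\task(F\unit_2,1)$.
\end{enumerate}
Here $F$ is a power of two such that $Fp$ and $F\varepsilon$ are integers and $F\varepsilon$ is at least the sum of the arguments of all $\add$ tasks. The bound is
\[
\EI=\big(F(p+3\varepsilon),\ F(1-p+3\varepsilon)\big).
\]
The process is sequential, and by Section~\ref{subsec:conventions} it can be made fair in polynomial size.

Gateway $g_1$ sees $2Ku\,\unit_1$, so its guard is an arbitrary assignment $f$. The distribution of $x$ does not depend on $f$. Gateway $g_2$ sees $V_f(x)\,\unit_1$ plus a constant. The set $T$ of outcomes on which it selects the first task is therefore an arbitrary union of $f$-classes. Let $P$ be the probability of $T$. The expected impact is $(FP+h,\,F(1-P))$ for some $0\le h\le F\varepsilon$.

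If $f$ satisfies the formula, let $T$ be the union of the clean classes. By Lemma~\ref{lem:clean}, its ideal probability is $M/Z$. Thus $|P-p|\le2\varepsilon$, and $\EI$ is met.

Conversely, suppose that $f$ and $T$ meet $\EI$. Then $|P-p|\le3\varepsilon$, so
\[
\Big|\sum_{x\in T}\exp(s\,e(x))-M\Big|\le5\varepsilon Z\le s^3 .
\]
By Lemma~\ref{lem:moments}, $T$ is a union of clean classes and has $3\cdot2^m$ elements. By Lemma~\ref{lem:clean}, $f$ satisfies every clause. We have proved the following.

\begin{theorem}\label{thm:exact}
Problem~\ref{prob:exact} is NEXPTIME-complete. It is NEXPTIME-hard for fair sequential processes with $k=2$, two choice gateways and unit durations, with impacts and bounds in binary. For processes with one choice gateway it is in PSPACE.
\end{theorem}

\section{Synthesizing Approximate Guards}\label{sec:approx}

The reduction above needs a bound of exponentially high precision, so one may hope that some slack removes the difficulty. A factor $k$ does remove it, by the usual weighted-sum argument.

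Give an impact $a$ the weight $\sum_i a_i/\EI_i$, where $0/0=0$ and $x/0=\infty$ for $x>0$. Let $\opt$ of a task be the weight of its impact. Extend $\opt$ to regions by taking the sum for $;$ and $\parallel$, the $p$-weighted average for $\oplus_p$, and the minimum for $\ch$.

Suppose that a strategy enters a region $R$ with probability $q$. Then the tasks of $R$ contribute at least $q\cdot\opt(R)$ to the expected weight, where $0\cdot\infty=0$. This follows by induction on $R$. The two parts of $R$ are entered with probabilities $q$ and $q$ for $;$ and $\parallel$, with probabilities $pq$ and $(1-p)q$ for $\oplus_p$, and with probabilities summing to $q$ for $\ch$. The constant guards that select a minimizing branch attain $\opt$.

If some strategy meets $\EI$, then $\opt\le k$ for the whole process. If $\opt\le k$, then these constant guards meet $k\cdot\EI$. Testing whether $\opt\le k$ therefore gives the following.

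\begin{proposition}\label{prop:k}
Problem~\ref{prob:gap} with factor $k$ is solvable in polynomial time. In particular, so is Problem~\ref{prob:exact} for $k=1$.
\end{proposition}

In the rest of this section we show that no smaller factor helps.

\subsection{A Three-Player Test Game}\label{subsec:game}

A map $\{0,1\}^n\to\{0,1\}^n$ is a \emph{projection} if each output bit is a constant, an input bit, or the negation of an input bit.

\begin{definition}
A \emph{test game} of width $n$ is an explicit list $\Omega$ of tests, whose length is a power of two. A test $\omega$ consists of three projections $Q_{\omega,1},Q_{\omega,2},Q_{\omega,3}$ on $\{0,1\}^n$ and a set $\Acc_\omega\subseteq\{0,1\}^3$. For a triple $\pi=(\pi_1,\pi_2,\pi_3)$ of functions $\{0,1\}^n\to\{0,1\}$, let
\[
\rej(\pi)=\Pr\big[\big(\pi_\ell(Q_{\omega,\ell}(z))\big)_{\ell=1,2,3}\notin\Acc_\omega\big],
\]
where $\omega\in\Omega$ and $z\in\{0,1\}^n$ are uniform and independent.
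\end{definition}

The width can always be increased by adding unused input bits and constant output bits. We use the main theorem of~\cite{BV} for exponential time bounds, with its soundness weakened to $1/2$.

\begin{theorem}[Ben-Sasson and Viola~\cite{BV}]\label{thm:bv}
For every language $\mathcal L$ in NEXPTIME there is a polynomial-time algorithm that maps a word $x$ to projections $q_1,\dots,q_t$ on some $\{0,1\}^n$ and a 3CNF formula $\varphi$ in $t$ variables, with the following properties. If $x\in\mathcal L$, then some $f:\{0,1\}^n\to\{0,1\}$ makes $\varphi(f(q_1(z)),\dots,f(q_t(z)))$ true for all $z$. If $x\notin\mathcal L$, then every $f$ makes it true for at most half of the $z$.
\end{theorem}

\begin{lemma}\label{lem:game}
For every $\mathcal L$ in NEXPTIME, a word $x$ can be mapped in polynomial time to a test game with the following properties. If $x\in\mathcal L$, then $\rej(\pi)=0$ for some $\pi$. If $x\notin\mathcal L$, then $\rej(\pi)\ge1/(2|\Omega|)$ for all $\pi$.
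\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:bv}. For each $i\le t$, take a test whose three projections equal $q_i$ and which accepts if the three answers agree. For each clause of $\varphi$, with variables $i_1,i_2,i_3$ (repeated if necessary), take a test with projections $q_{i_1},q_{i_2},q_{i_3}$ which accepts if the answers satisfy the clause. Pad the list with tests that always accept.

If $x\in\mathcal L$, use $\pi=(f,f,f)$. Otherwise, for any $\pi$ and at least half of the $z$, the answers of $\pi_1$ violate a clause. For such a $z$, either the three functions disagree on some $q_i(z)$, or the test of that clause rejects. In both cases some test rejects.
\end{proof}

\subsection{From Test Games to \CPI}\label{subsec:translation}

Fix $k\ge2$, a test game of width $n$, and a number $\eta\in(0,1]$ such that $1/\eta$ is an integer. Put $B=2^n$. We build a process in which the questions of the game appear briefly in the accumulated impact, and rejected answers cause a small expected delay.

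\paragraph{Showing and hiding a question.}
Let $Q_1,\dots,Q_h$ be projections. Each output bit depends on at most one input bit, so as an integer
\[
Q_\ell(z)=\sum_{i=1}^n\phi_{\ell,i}(z_i)\qquad\text{with integers } 0\le\phi_{\ell,i}(b)<B,
\]
where the constant output bits are included in $\phi_{\ell,1}$. For a positive integer $w$, let $R_{i,b}$ be the sequence, over $\ell=1,\dots,h$, of
\[
\add(\phi_{\ell,i}(b))\,;\ \wait(w)\,;\ \add(B-\phi_{\ell,i}(b)).
\]
Define
\[
\Screen(Q_1,\dots,Q_h;w)=(R_{1,0}\oplus_{1/2}R_{1,1})\parallel\dots\parallel(R_{n,0}\oplus_{1/2}R_{n,1}).
\]
The coins of a screen form a uniform $z\in\{0,1\}^n$. Its $\ell$-th \emph{window} consists of the nominal times strictly between $(\ell-1)w$ and $\ell w$ after its start. During that window, the screen has booked exactly
\begin{equation}\label{eq:screen}
\big((\ell-1)nB+Q_\ell(z)\big)\,\unit_1 .
\end{equation}
When it ends it has booked $hnB\,\unit_1$, so no trace of $z$ remains.

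\paragraph{Checking answers with a join.}
An answer must leave no lasting impact, since later guards could use that impact as a coin. We therefore encode answers by durations. A join computes a maximum, which is monotone, so with fixed durations the shorter answer would always be best. Instead, answer $b$ draws a delay $\xi$ from the distribution $\mathcal D_b$, where
\[
\mathcal D_0(0)=\tfrac14,\quad \mathcal D_0(2)=\tfrac34,\qquad\qquad
\mathcal D_1(1)=\tfrac34,\quad \mathcal D_1(3)=\tfrac14 .
\]
The parity of $\xi$ is $b$, while its mean is $3/2$ and its variance is $3/4$ for both answers.

\begin{lemma}\label{lem:delay}
There is a rational constant $\mu$ with the following property. For every $\Acc\subseteq\{0,1\}^3$ there is a random variable $Y$ on $\{0,\dots,127\}$, whose probabilities are multiples of $1/256$, such that
\[
\Ex\max(1+\xi_1+4\xi_2+16\xi_3,\ Y)=\mu+\frac{[b\notin\Acc]}{256}
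\]
whenever $b\in\{0,1\}^3$, each $\xi_\ell$ has distribution $\mathcal D_{b_\ell}$, and $\xi_1,\xi_2,\xi_3,Y$ are independent.
\end{lemma}

\begin{proof}
Every integer $t\in[1,64]$ is uniquely $1+d_1+4d_2+16d_3$ with digits $d_\ell\in\{0,1,2,3\}$. Put $\rho(t)=1$ if the triple of parities of these digits is not in $\Acc$, and $\rho(t)=0$ for all other integers $t$. For a function $g$ on $\mathbb Z$, write $g''(y)=g(y-1)-2g(y)+g(y+1)$. Define
\[
\Pr[Y=y]=\frac{2+\rho''(y)}{256}\qquad(0\le y\le127).
\]
The function $\rho''$ is at least $-2$, vanishes outside $[0,65]$, and has sum $0$. So this is a probability distribution.

Fix $t\in[1,64]$ and let $g(y)=\max(t,y)$. Then $g''(y)=[y=t]$, and summation by parts gives $\sum_y\rho''(y)g(y)=\sum_y\rho(y)g''(y)=\rho(t)$. Hence
\[
\Ex\max(t,Y)=\frac1{128}\sum_{y=0}^{127}\max(t,y)+\frac{\rho(t)}{256}
=\frac{127}2+\frac{t(t+1)}{256}+\frac{\rho(t)}{256}.
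\]
Now let $t=1+\xi_1+4\xi_2+16\xi_3$. Its mean and variance do not depend on $b$, so neither does $\mu:=127/2+\Ex[t(t+1)]/256$. Finally, $\rho(t)=[b\notin\Acc]$ with probability $1$.
\end{proof}

\paragraph{One round.}
Let $Y_\omega$ be the variable of Lemma~\ref{lem:delay} for $\Acc_\omega$. A region $\Round$ is the parallel composition of two branches.
\begin{itemize}
\item In the first branch, nature draws $\omega\in\Omega$ uniformly and runs $\Screen(Q_{\omega,1},Q_{\omega,2},Q_{\omega,3};40)$. It then draws $Y_\omega$ and executes $\wait(20+Y_\omega)$.
\item The second branch is $\wait(21)\,;G_1\,;G_2\,;G_3$. Each $G_\ell$ is a choice. In its branch $b$, nature draws $\xi_\ell$ from $\mathcal D_b$ and executes $\wait(40+4^{\ell-1}\xi_\ell)$.
\end{itemize}
A round always books $3nB\,\unit_1$ in total. Its nominal duration is $140+X$, where
\[
X=\max(1+\xi_1+4\xi_2+16\xi_3,\ Y_\omega)\in[1,127].
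\]
The three decisions are taken at nominal times $21$, $61+\xi_1$ and $101+\xi_1+4\xi_2$ after the start of the round. Whatever the strategy, these lie in the windows $(0,40)$, $(40,80)$ and $(80,120)$, respectively.

\paragraph{The whole process.}
Put
\[
\gamma=\frac\eta{256},\qquad r=\frac{2^{17}n}{\gamma^2},\qquad
\theta=\Big\lfloor r\Big(\mu+\frac\gamma2\Big)\Big\rfloor,\qquad
H=(3r+1)nB,\qquad F=kBH .
\]
Let $\Final$ be a nest of $k-1$ choice gateways that selects one of the tasks $\task(F\unit_i,1)$, $1\le i\le k$. Using $r$ copies of $\Round$, define
\[
N=\big(\Round_1\,;\dots;\Round_r\,;\wait(128r)\,;\Final\big)\ \parallel\ \big(\wait(268r)\,;\Screen(\mathrm{id};\theta)\big),
\]
and let $\EI_i=H(B+2k+1)$ for every $i$. We call the last screen the \emph{beacon}. It plays the role of the payment in Section~\ref{subsec:example}.

The process $N$ is fair. It can be built in time polynomial in $1/\eta$ and the size of the game, and the values of its durations are polynomially bounded in the same quantities.

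All rounds end by nominal time $267r$, before the beacon starts. By~\eqref{eq:screen}, gateway $G_\ell$ of round $j$ therefore sees
\[
\big(c_{j,\ell}+Q_{\omega,\ell}(z)\big)\,\unit_1,\qquad\text{where } c_{j,\ell}=(3(j-1)+\ell-1)\,nB
\]
and $\omega,z$ are drawn in that round. Given a guarded strategy, let $\pi^j_\ell(x)$ be the value of this gateway's guard at $(c_{j,\ell}+x)\unit_1$, for $0\le x<B$. We call $\pi^j=(\pi^j_1,\pi^j_2,\pi^j_3)$ the \emph{triple of round $j$}.

\begin{lemma}\label{lem:main}
The process $N$ has the following properties.
\begin{enumerate}
\item[(a)] Some unrestricted strategy meets $\EI$.
\item[(b)] If $\rej(\pi)=0$ for some $\pi$, then some guarded strategy meets $\EI$.
\item[(c)] If a guarded strategy meets $\alpha\cdot\EI$, where $\alpha<k\,\dfrac{B-1}{B+2k+1}$, then $\rej(\pi^j)<\eta$ for some round $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X_j$ be the value of $X$ in round $j$, and let $S=\sum_jX_j\ge1$. Let $z^*$ be the string of coins of the beacon. The beacon starts at nominal time $268r$, and the gateways of $\Final$ decide at nominal time $268r+S$. They see
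\[
(3rnB+z^*)\,\unit_1\quad\text{if } S<\theta,\qquad\qquad H\,\unit_1\quad\text{if } S>\theta .
\]
The tasks outside $\Final$ always book $H\unit_1$ in total. A strategy that selects each final task with probability at most $1/k+2/B$ thus meets $\EI$, because
\[
F(1/k+2/B)+H=H(B+2k+1).
\]

(a) The string $z^*$ is in the history when $\Final$ is reached. Select task $1+(z^*\bmod k)$. Each task then has probability at most $1/k+1/B$.

For (b) and (c), fix a guarded strategy. The answers in round $j$ are determined by the $\omega$ and $z$ of that round. Given these, the variables $\xi_1,\xi_2,\xi_3,Y_\omega$ of the round are independent. So the $X_j$ are independent of each other, and Lemma~\ref{lem:delay} gives
\[
\Ex X_j=\mu+\rej(\pi^j)/256 .
\]
By Hoeffding's inequality, each of the events $S\ge\Ex S+r\gamma/4$ and $S\le\Ex S-r\gamma/4$ has probability at most
\begin{equation}\label{eq:hoeffding}
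\exp\big(-2r(\gamma/4)^2/128^2\big)=\exp(-n)\le1/B .
\end{equation}

(b) Choose guards with $\pi^j=\pi$ for all $j$. On seeing $(3rnB+y)\unit_1$, let $\Final$ select task $1+(y\bmod k)$. We have $\Ex S=r\mu$, and $\theta\ge r\mu+r\gamma/4$ because $r\gamma\ge4$. By~\eqref{eq:hoeffding}, $\Pr[S\ge\theta]\le1/B$. Outside this event the selected task is the same as in (a). So each task has probability at most $1/k+2/B$.

(c) Suppose that $\rej(\pi^j)\ge\eta$ for all $j$. Then $\Ex S\ge r(\mu+\gamma)\ge\theta+r\gamma/2$. By~\eqref{eq:hoeffding}, $S>\theta$ with probability at least $1-1/B$. On this event the guards of $\Final$ always see $H\unit_1$, so they always select the same task, say task $i$. Component $i$ of the expected impact is then at least
\[
F(1-1/B)=kH(B-1)>\alpha\cdot\EI_i .\qedhere
\]
\end{proof}

\subsection{The Approximation Threshold and the Size of Guards}\label{subsec:results}

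Fix $k\ge2$ and $1\le\alpha<k$. The condition on $\alpha$ in Lemma~\ref{lem:main}(c) holds for all sufficiently large $n$. Given a language $\mathcal L$ in NEXPTIME and a word $x$, take the game of Lemma~\ref{lem:game} and widen it if necessary. Build $N$ with $\eta=1/(2|\Omega|)$. If $x\in\mathcal L$, then by (b) some guarded strategy meets $\EI$. If $x\notin\mathcal L$, then by (c) no guarded strategy meets $\alpha\cdot\EI$. The NEXPTIME algorithm for Problem~\ref{prob:exact} also solves Problem~\ref{prob:gap}. Together with (a) and Proposition~\ref{prop:k}, this proves our main result.

\begin{theorem}\label{thm:gap}
Fix $k\ge2$ and a constant $\alpha\ge1$, and allow parallel gateways and impacts and bounds in binary. Problem~\ref{prob:gap} with factor $\alpha$ is solvable in polynomial time if $\alpha\ge k$, and it is NEXPTIME-complete if $\alpha<k$. Hardness holds for fair processes with durations in unary in which some unrestricted strategy meets $\EI$.
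\end{theorem}

Large impacts can be traded for additional components. Fix any constant $\alpha\ge1$, put $k'=\lceil4\alpha\rceil+1$, and assume $B\ge2k'$. Use $n+k'$ components. Let the screens write the $i$-th output bit of a projection on component $i$. Each $\phi_{\ell,i}(b)$ then becomes a vector in $\{0,1\}^n$, and $B-\phi_{\ell,i}(b)$ is replaced by its bitwise complement. Let $\Final$ select among $k'$ tasks with impacts $k'\unit_{n+1},\dots,k'\unit_{n+k'}$. Set the bound to $(3r+1)n$ on the first $n$ components, where it is always met, and to $2$ on the others.

The guards receive the same information as before, so the probabilities in the proof of Lemma~\ref{lem:main} are unchanged, with $k'$ in place of $k$. If $x\in\mathcal L$, suitable guards keep each of the last $k'$ components at most $k'(1/k'+2/B)\le2$. If $x\notin\mathcal L$, one of these components is always at least $k'(1-1/B)>2\alpha$. All numbers are now polynomially bounded, which gives the following.

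\begin{theorem}\label{thm:unary}
If $k$ is part of the input and parallel gateways are allowed, then Problem~\ref{prob:gap} is NEXPTIME-complete for every constant factor $\alpha\ge1$. This holds even for fair processes with impacts, durations and bounds in unary.
\end{theorem}

Finally, we count inequalities, returning to fixed $k\ge2$ and $1\le\alpha<k$. Consider the test game of width $n$ with
\[
\Omega=\{0,1\},\qquad Q_{\omega,\ell}(z)=2\lfloor z/2\rfloor+\omega,\qquad \Acc_\omega=\{b: b_1=\omega\},
\]
and build $N$ with $\eta=1/4$. The function $\pi_1(x)=x\bmod2$ is never rejected, so some guarded strategy meets $\EI$.

Suppose that $\pi_1$ takes different values on exactly $d$ of the $2^{n-1}$ pairs $\{2y,2y+1\}$. On every other pair one of the two tests rejects, so $\rej(\pi)\ge\frac12(1-d/2^{n-1})$. By Lemma~\ref{lem:main}(c), for large $n$, a guarded strategy that meets $\alpha\cdot\EI$ has a round $j$ in which $\pi^j_1$ has $d>2^{n-2}$.

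Now let the guard of $G_1$ in that round be a Boolean combination of $q$ polynomial inequalities of degree at most $D$. Restrict the polynomials to the line $(c_{j,1}+x)\unit_1$. The guard can separate $2y$ from $2y+1$ only if some restriction that is not identically zero has a root in $[2y,2y+1]$. These intervals are disjoint, so $d\le qD$. We obtain the following bound.

\begin{theorem}\label{thm:size}
Fix $k\ge2$ and $1\le\alpha<k$. For all sufficiently large $n$ there are a fair process with parallel gateways and a bound $\EI$, of binary size polynomial in $n$, with the following properties. Some guarded strategy meets $\EI$. If a guarded strategy meets $\alpha\cdot\EI$, and each of its guards is a Boolean combination of at most $q$ polynomial inequalities of degree at most $D$, then $qD>2^{n-2}$.
\end{theorem}

A richer guard language is unlikely to help in general. Suppose that guards given by polynomial-size circuits could meet $\alpha\cdot\EI$ whenever some guarded strategy meets $\EI$. Enumerating and evaluating such circuits would then solve Problem~\ref{prob:gap} in polynomial space, and Theorem~\ref{thm:gap} would give PSPACE $=$ NEXPTIME.

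\section{Conclusion}\label{sec:conclusion}

We have studied strategies for acyclic \CPI\ processes that are written on the choice gateways as conditions on the accumulated impact. With numbers in binary, deciding whether such a strategy exists is NEXPTIME-complete, already for two impacts and two choices in sequence. With parallel gateways and any fixed $k\ge2$, the factor $k$ obtained from constant guards is the best that a polynomial-time algorithm can guarantee. A smaller factor can also require exponentially many inequalities. These are worst-case statements about guards, and they say nothing new about the complexity of synthesis for unrestricted strategies.

Two questions remain. The first is the complexity of Problem~\ref{prob:gap} for sequential processes and a constant factor $1<\alpha<k$, since Theorem~\ref{thm:exact} uses high precision and Theorem~\ref{thm:gap} uses parallelism. The second is which additional observations make guards easier to synthesize. A natural candidate is the clock, which the proof of Theorem~\ref{thm:gap} needs to keep hidden.

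\end{document}
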